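# Self-generated side information: sequential decisions with multiplicative loss against partitions chosen in hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-weighted portfolios compete with piecewise constant rules whose possible region boundaries are fixed before the data arrive. We study rules whose boundaries are chosen in hindsight. With adversarial contexts, one free threshold already forces linear regret. We show that this obstruction disappears when the context consists of recent outcomes and the player may bet on those outcomes, as in probability assignment or in a market with one-period options. The announced forecasts or prices must have an integrable envelope, but nothing is assumed about the data. For every class of rules, the minimax regret over individual sequences is then within constants of the regret for independent contexts revealed in advance. It is sublinear exactly for Glivenko–Cantelli classes, and logarithmic for partitions of finite VC dimension. For $m$ stocks and trees with $K$ leaves and free thresholds, it is $(K-1+K(m-1)/2)\ln n$ to first order. A tree-weighting algorithm attains this for all $K$ at once, in polynomial time for fixed dimensions. We also obtain upper bounds for arbitrary finite-memory families of bounded densities.

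*Keywords:* Universal portfolio; Probability assignment; Context-tree; Piecewise models; Minimax regret; VC dimension

## 1. Introduction

This paper concerns sequential decisions whose gains multiply over time. In round $t$ a vector $\boldsymbol x[t]\in\mathbb R_+^m$ is revealed, and a weight vector $\boldsymbol b$ in the simplex $\mathcal B$ earns $\boldsymbol b^T\boldsymbol x[t]$. The entries of $\boldsymbol x[t]$ may be the price relatives of $m$ stocks, or the likelihoods that $m$ models give to a new observation. A *rule* $f$ chooses its weights from a context $z_t$ that describes the last $L$ outcomes, and it accumulates

$$W_n(f)=\prod_{t=1}^n f(z_t)^T\boldsymbol x[t].$$

We want to earn nearly $\sup_{f\in\mathcal F}W_n(f)$ on every sequence, for as rich a class $\mathcal F$ as possible.

The main examples are the piecewise constant rebalanced portfolios (PCRPs), which use one weight vector in each region of a partition. Cover and Ordentlich [1] treated a known partition. Kozat, Singer and Bean [2] made the partition of the past observations part of the competition. Using context-tree weighting [3], they competed with every pruning of a given tree. That tree still fixes the boundaries. It can contain the rule "buy after a fall of 1%", but not the rule "buy after a fall of $\theta$" for the best real $\theta$. Bhatt, Ryu and Kim [4] allowed such rules under stochastic assumptions, and asked whether universality is possible for individual sequences.

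The usual answer is negative, because an adversary can run a binary search on the threshold [5]. However, the contexts in [2] have a special property: today's context was yesterday's outcome. To carry out the search, the outcomes must keep landing in a shrinking interval. All the competing models consider this unlikely, so a bet on it is cheap, and the winnings can pay for the mistake that follows. A forecaster can always place this bet, by moving some probability mass. An investor can place it by buying an option.

In the first part of the paper we show that this compensation works for every class of rules and determines the minimax regret. The proof runs all rules by rejection sampling on one pool of $O(n)$ random points, so that only their behavior on the pool matters. In the second part we return to trees, find the first-order price of a free boundary, and give an algorithm that pays no more. We then treat general finite-memory models, including autoregressions that are discontinuous in their parameters.

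Earlier general bounds for individual sequences use uniform or sequential covering numbers [6–8]. Liu, Attias and Roy [9] identified the exact regret for adversarial contexts as a contextual Shtarkov sum. For adversarial contexts, none of these quantities gives a sublinear bound for a threshold. Positive results for such classes assume random contexts, or weaken the comparator as in [10]. The expected regret in [4] is $\tilde O(\sqrt n)$ for independent or suitable Markov contexts. For probability assignment with independent contexts and VC dimension $d$, it is $O(d\ln^2 n)$ in [11].

The closest work is that of Bhatt, Haghtalab and Shetty [12]. For contexts drawn from distributions of bounded density, they reduce the expected regret to the regret for contexts known in advance, up to polylogarithmic factors. They use the rejection-sampling coupling of Haghtalab, Roughgarden and Shetty [13], and so do we. The difference is that we apply it to the sequences that the *competitors* would generate, which leaves the actual sequence unrestricted. Our hedge against difficult contexts is also related in spirit to the abstention rule of [14]. For memoryless models, worst-case regret was related to classical complexity measures in [15].

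Section 2.1 defines the game and shows that convex combinations cannot handle free boundaries. Section 2.2 gives the main theorem. Sections 2.3 and 2.4 treat trees and general models, and Section 2.5 describes the algorithm. Examples follow in Section 3, and the proofs are in the appendices.

## 2. Competing with rules chosen in hindsight

### 2.1. Convex combinations and free boundaries

Fix integers $m\ge2$, $L\ge1$ and $M\ge1$, and a probability space $(\mathcal U,\mu)$ of *features*. These and the horizon $n$ are known to the player. Round $t$ has three steps.

1. The environment announces a $\sigma$-finite measure space $(\mathcal Y_t,\lambda_t)$, payoffs $x_{t,1},\dots,x_{t,m}:\mathcal Y_t\to[0,\infty)$ with $\int x_{t,j}\,d\lambda_t=1$, and a feature map $\phi_t:\mathcal Y_t\to\mathcal U$.
2. The player chooses a payoff $q_t\ge0$ with $\int q_t\,d\lambda_t\le1$.
3. The environment chooses any outcome $y_t\in\mathcal Y_t$, and the player's wealth is multiplied by $q_t(y_t)$.

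We set $\boldsymbol x[t]=(x_{t,j}(y_t))_{j\le m}$, $u_t=\phi_t(y_t)$ and $z_t=(u_{t-L},\dots,u_{t-1})$. The initial context $z_1$ is arbitrary and known. The contexts of [2] correspond to $L=1$ and $u_t=\boldsymbol x[t]$.

When models are combined, the $x_{t,j}$ are their predictive densities and $q_t$ is the player's density, so this is ordinary probability assignment. In a market, $y$ is the vector of price relatives, $x_{t,j}(y)=y_j$, and $\lambda_t$ is the state-price measure given by the option quotes [16]. There are no transaction costs. An investor who holds only stocks is confined to the *convex combinations* $q_t=\sum_j b_j[t]x_{t,j}$.

Our one assumption is that the announcements have an envelope:

$$\int_{\phi_t^{-1}(A)}x_{t,j}\,d\lambda_t\le M\mu(A)\qquad\text{for all } t,\ j \text{ and measurable } A. \tag{1}$$

This can be checked before each decision, and it places no restriction on $y_t$. If the announcements do not change with time, it holds automatically with $M=m$, by taking $\mu$ to be the average of the $m$ feature laws. Otherwise the announcements may depend on the whole past in any way that respects (1). Some such condition is needed, since unrestricted maps $\phi_t$ could deliver arbitrary contexts.

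For a class $\mathcal F$ of rules $f:\mathcal U^L\to\mathcal B$, the minimax regret $R_n(\mathcal F)$ is the infimum of the numbers $R$ for which some strategy always guarantees

$$W_n(f)\le e^R\prod_{t=1}^n q_t(y_t)\qquad\text{for all } f\in\mathcal F .$$

All maps and strategies are measurable. Each class is assumed to contain a countable subclass that approximates any member on any finite set of arguments, and we pass to that subclass. This holds in all our examples.

**Theorem 1.** *Let $\mathcal Y_t=\mathcal U=[0,2]$, let $\lambda_t=\mu$ be the uniform distribution, and let $\phi_t(y)=y$, $L=1$, $M=2$. Take cash, $x_{t,1}=1$, and a stock, $x_{t,2}(y)=y$. Let $\mathcal F$ consist of the rules that hold the stock if $z\le\theta$ and cash otherwise, for $\theta\in\mathbb R$. Every strategy of convex combinations has regret at least $\lfloor n/2\rfloor\ln(5/4)-1$ on some sequence, whereas $R_n(\mathcal F)\le\ln(8n+4)$.*

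The lower bound is the classical binary search, written out in Appendix A. It shows that no weighting of portfolios, over a tree or otherwise, can handle a free boundary. The upper bound is a special case of the next theorem.

### 2.2. Arbitrary classes of rules

For a list of contexts $Z=(Z_1,\dots,Z_N)$, the Shtarkov sum [17] is

$$S(Z)=\sum_{a\in\{1,\dots,m\}^N}\ \sup_{f\in\mathcal F}\ \prod_{i=1}^N f_{a_i}(Z_i).$$

Its logarithm is the minimax regret of ordinary portfolio selection when the list is given in advance [18, Chapter 10]. With $Z_1,\dots,Z_N$ independent and distributed as $\mu^L$, define

$$\Gamma(N)=\ln\mathbb E\,S(Z_1,\dots,Z_N).$$

Let $\bar\Gamma(N)$ be the supremum of $\ln S(Z)$ over lists of length $N$. Neither quantity involves an adaptive choice of contexts.

**Theorem 2.** *For every class $\mathcal F$ and every $n\ge1$, the following hold.*

*(a) If $L=1$, then*

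$$\Gamma(n-1)\le R_n(\mathcal F)\le\Gamma(Mn)+\ln(2m).$$

*(b) For every $L$, with $C=(Mm^{L-1})^L$,*

$$\Gamma(\lfloor (n-1)/L\rfloor)\le R_n(\mathcal F)\le(L+1)\big(\Gamma(Cn)+\ln(2m)\big).$$

*(c) For every $L$, with $\ell=\lceil M\ln(4n)\rceil$,*

$$R_n(\mathcal F)\le\bar\Gamma(Mn\ell^{L-1})+\ln(4m).$$

The strategies are constructed in Appendices B and C. Since $S(Z)\le S(Z,Z')\le S(Z)S(Z')$, the function $\Gamma$ is nondecreasing and subadditive. Also $\Gamma(1)\le\ln m$. Part (b) therefore gives

$$1+R_n(\mathcal F)\asymp1+\Gamma(n),$$

with constants that depend on $m$, $M$ and $L$ but not on the class. Parts (a) and (c) preserve leading constants when the growth is logarithmic.

**Corollary 1.** *$R_n(\mathcal F)=o(n)$ if and only if $\mathcal F$ is a Glivenko–Cantelli class for $\mu^L$, that is,*

$$\mathbb E\sup_{f\in\mathcal F}\Big\|\frac1N\sum_{i=1}^N f(Z_i)-\mathbb Ef(Z_1)\Big\|\to0 .$$

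This is proved in Appendix D. If the data are random after all, the options can be omitted.

**Corollary 2.** *Let $(\boldsymbol x[t],u_t)$ be a random process in which the conditional law of $u_t$ given the past is at most $M\mu$. There is a sequential portfolio of stocks alone, not depending on the process, with the following property. For every $\delta>0$, with probability at least $1-\delta$, its regret is at most the upper bound in Theorem 2(b) plus $\ln(1/\delta)$.*

Compared with the reduction in [12], this loses only constant factors and has an exponential tail. The proof is at the end of Appendix C.

### 2.3. Context-trees with free boundaries

Let $\mathcal H$ be a class of maps $h:\mathcal U^L\to\{1,\dots,K\}$, and let $\mathcal F$ consist of all PCRPs $z\mapsto\boldsymbol b_{h(z)}$. Over any $k$ rounds, the Dirichlet$(1/2,\dots,1/2)$ mixture of constant portfolios is within a factor $2(k+1)^{(m-1)/2}$ of the best one [1]. Applying this in each region, and using the concavity of the logarithm, gives

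$$S(Z)\le|\mathcal H_{|Z}|\;2^K(N/K+1)^{K(m-1)/2}, \tag{2}$$

where $|\mathcal H_{|Z}|$ is the number of labelings of $Z$ by $\mathcal H$. For instance, if $K=2$, $L=1$ and $\mathcal H$ has VC dimension $d$, Sauer's lemma and Theorem 2(a) give

$$R_n\le(d+m-1)\ln(Mn+1)+\ln(8m).$$

For trees we can determine the leading constant.

**Theorem 3.** *Let $\mu$ be uniform on a box $\mathcal U\subset\mathbb R^D$, and let $M\ge2$. Let $\mathcal F$ consist of the PCRPs on all binary trees with at most $K$ leaves. Put $d=1$ if each node compares one coordinate of the context with an arbitrary threshold, and $d=DL$ if each node tests an arbitrary affine inequality. As $n\to\infty$,*

$$R_n(\mathcal F)=\Big(d(K-1)+\frac{K(m-1)}2\Big)\ln n+O(\ln\ln n).$$

*The lower bound holds in every time-invariant environment with $\mathcal Y=\mathcal U$, $\phi(y)=y$ and $x_j\,d\lambda=p_j\,d\mu$, where the densities $p_j$ are linearly independent and take values in $[1/M,M]$.*

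A boundary parameter thus costs twice as much as a portfolio parameter. This agrees with the $1/n$ rate at which thresholds can be estimated in time series [19]. For thresholds, the optimal constant can be attained by tree weighting, without knowledge of $K$.

**Theorem 4.** *Let $L=1$, let $\mu$ be a distribution on $\mathbb R^D$ with continuous marginals, and put $G=(m-1)Mn$. For every $K$, the algorithm of Section 2.5 has regret at most*

$$(K-1)\ln(2eDG)+\frac{K(m-1)}2\ln\Big(\frac nK+1\Big)+2K\ln2+\ln m$$

*against every PCRP on a $K$-leaf tree of coordinate thresholds. For fixed $m$ and $D$, it uses a number of arithmetic operations polynomial in $Mn$.*

Both theorems are proved in Appendix E.

### 2.4. General models with finite memory

The competitors need not be mixtures of $m$ given models. Let $\mathcal P$ be a family of transition densities $p(y\mid z)\le M$ with respect to $\mu$, where now $z_t=(y_{t-L},\dots,y_{t-1})$. The minimax log-loss regret over all sequences is [17]

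$$R_n(\mathcal P)=\ln\int\sup_{p\in\mathcal P}\prod_{t=1}^n p(y_t\mid z_t)\,d\mu^n .$$

The corresponding regret for $N$ separate context–outcome pairs is

$$\Gamma_{\mathcal P}(N)=\ln\mathbb E\sup_{p\in\mathcal P}\prod_{i=1}^Np(Y_i\mid Z_i),$$

where the pairs $(Z_i,Y_i)$ are independent with law $\mu^{L+1}$.

**Theorem 5.** *(a) For every such family,*

$$R_n(\mathcal P)\le(L+1)\big(\Gamma_{\mathcal P}(M^{L^2}n)+\ln(2M)\big).$$

*(b) Suppose that $\mathcal P$ has pseudo-dimension $d$, meaning that the sets $\{(z,y,v):p(y\mid z)\ge v\}$ have VC dimension $d$. With $\ell=\lceil M\ln(4n)\rceil$,*

$$R_n(\mathcal P)\le d\ln\big(1+(Mn)^2\ell^L\big)+\ln(4e).$$

*Part (b) also holds if the densities integrate to at most one.*

No continuity, mixing condition or lower bound on the densities is needed. The proofs are in Appendices C and F.

### 2.5. Algorithmic description

We now describe the algorithm of Theorem 4. Divide each axis into $G$ consecutive intervals of marginal $\mu$-measure $1/G$. A *box* is a product of $D$ runs of consecutive intervals, and may be empty. A *cut* of a nonempty box $B$ selects a coordinate and one interval in the corresponding run. It splits $B$ into a lower box $B^-$, a *slab* $B^0$ over the selected interval, and an upper box $B^+$. The slab is where the position of the true threshold remains unresolved.

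Let $\bar x[s]$ be the average of the entries of $\boldsymbol x[s]$. With products taken over $1\le s\le t$, the algorithm maintains

$$A_B[t]=\int_{\mathcal B}\prod_{s:\,u_{s-1}\in B}\boldsymbol b^T\boldsymbol x[s]\;d\,\mathrm{Dir}_{1/2}(\boldsymbol b),$$

$$H_{B^0}[t]=\Big(1+\frac1n\Big)^{-t}\prod_{s:\,u_{s-1}\in B^0}\bar x[s]\ \prod_{s:\,u_s\in B^0}m ,$$

$$T_B[t]=\frac12A_B[t]+\frac1{2DG}\sum_{\text{cuts of }B}H_{B^0}[t]\,T_{B^-}[t]\,T_{B^+}[t]. \tag{3}$$

This is the recursion of [2], summed over cuts as in [20], with the additional factor $H$. That factor pays a premium of about $1/n$ in each round and collects a factor $m$ whenever an outcome lands in the slab.

Round $t$ proceeds as follows.

1. For each $j\le m$ and each of the $G^D$ grid cells $Q$, evaluate (3) from smaller boxes to larger ones, as if $\boldsymbol x[t]$ were the $j$th unit vector and $u_t\in Q$. Call the resulting ratio $T_{\mathbb R^D}[t]/T_{\mathbb R^D}[t-1]$ the coefficient $c_j(Q)$.
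2. Play $q_t(y)=\sum_j c_j(Q)\,x_{t,j}(y)$, where $Q$ is the cell containing $\phi_t(y)$.
3. Observe $y_t$ and update $A$, $H$ and $T$.

There are $O(G^{2D})$ boxes, each with at most $DG$ cuts. Each $A_B$ is computed exactly from Dirichlet moments by storing the at most $(n+1)^{m-1}$ coefficients of its integrand. For fixed $m$ and $D$, a round takes $O(G^{3D+1}+G^{2D}n^{m-1})$ operations.

## 3. Examples

We illustrate the bounds on three classes.

*Rectangular partitions.* The first experiments in [2] use two stocks and four rectangles, split at price relatives equal to one. The regret bound for that tree is $2\ln n+O(1)$. Now let the three thresholds be chosen in hindsight. An investor with options satisfying (1), for a $\mu$ with continuous marginals, has regret at most $5\ln n+O(1)$ on every sequence. By Theorem 3, the constant $5$ cannot be improved.

*Monotone regions.* Let $\mu$ be uniform on the unit square and let $L=1$. Allow one portfolio on an arbitrary coordinatewise lower set and another on its complement. This class has infinite VC dimension. Its labelings of a sample correspond to the antichains in the sample, and $k$ random points form an antichain with probability $1/k!$. Hence

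$$\mathbb E|\mathcal H_{|Z}|=\sum_k\binom Nk\frac1{k!}=\exp\big(2\sqrt N+O(\ln N)\big).$$

The upper estimate uses $\sum_kN^k/(k!)^2\le e^{2\sqrt N}$, and the lower one uses the term $k=\lfloor\sqrt N\rfloor$. Choosing two unit vectors as the portfolios shows that $S(Z)\ge|\mathcal H_{|Z}|$. Together with (2) and Theorem 2(a), this gives

$$2\sqrt n-O(\ln n)\le R_n\le2\sqrt{Mn}+O(\ln n).$$

*Nonlinear autoregression.* Consider sequences in $[-A,A]$ and Gaussian forecasts with variance $\sigma^2$ and mean $g(z_t)$, where $g$ ranges over a class of pseudo-dimension $d\ge1$. Relative to the uniform distribution on $[-A,A]$, these densities are at most $M=\lceil A/\sigma\rceil$ and integrate to at most one. The event $p(y\mid z)\ge v$ says that $g(z)$ lies in an interval determined by $(y,v)$, so the densities have pseudo-dimension $O(d)$. Theorem 5(b) gives regret $O(d\ln(Mn)+dL\ln\ell)$ on every sequence. This covers threshold autoregressions. It also covers ReLU networks of a fixed architecture [21], with no bound on their weights.

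## 4. Conclusions

Suppose that side information is generated by outcomes on which the player can bet, and that the forecasts or prices have an envelope. Then individual sequences are no harder, up to constants, than independent contexts known in advance. The boundaries of a partition can therefore be chosen in hindsight, at a cost of $\ln n$ per threshold to first order.

For probability assignment this holds in the standard game. For investment it requires options, and Theorem 1 shows that stocks alone do not suffice. We have not treated transaction costs, and we make no efficiency claim for the general strategies of Theorem 2.

## Appendix A. Proof of Theorem 1

The environment keeps an open interval of thresholds, initially $(1,1+1/n)$. In an odd round it plays the midpoint of this interval. The player gains at most $1+1/n$, and every rule gains at least $1$.

In the following even round, suppose that the player puts a fraction $\beta$ in the stock.

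- If $\beta\le2/5$, the environment plays $y=3/2$ and keeps the upper half of the interval. The remaining rules gain $3/2$, and the player gains at most $6/5$.
- If $\beta>2/5$, it plays $y=1/2$ and keeps the lower half. The remaining rules gain $1$, and the player gains at most $4/5$.

Any threshold in the final interval beats the player by a factor of at least $(5/4)^{\lfloor n/2\rfloor}/e$. For the upper bound, $S(Z)\le N+1$ for every list of length $N$, and Theorem 2(a) applies with $m=M=2$. □

## Appendix B. Proof of Theorem 2(a), (c) and the lower bounds

**Lower bounds.** Let $\mathcal Y_t=\{1,\dots,m\}\times\mathcal U$, let $\lambda_t$ be counting measure times $\mu$, and put $x_{t,j}(a,u)=1\{a=j\}$ and $\phi_t(a,u)=u$. Then (1) holds. A strategy with regret at most $R$ satisfies

$$\sup_f\prod_t f_{a_t}(z_t)\le e^R\prod_t q_t(a_t,u_t).$$

Integrating over all outcome sequences gives $\mathbb E\,S(z_1,\dots,z_n)\le e^R$, where the $u_t$ are independent with law $\mu$. The contexts $z_{L+1},z_{2L+1},\dots$ are independent with law $\mu^L$. Deleting the others gives $R\ge\Gamma(\lfloor(n-1)/L\rfloor)$.

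**Notation.** For a bounded weight $w:\mathcal F\to[0,\infty)$, let $S(w;Z)$ be the Shtarkov sum with the factor $w(f)$ inside the supremum. We write $wf_j(z)$ for the weight $f\mapsto w(f)f_j(z)$. The order of the list is irrelevant, and

$$S(w;Z)\le S(w;z,Z)=\sum_jS(wf_j(z);Z)\le m\,S(w;Z). \tag{4}$$

For a bounded function $\psi$ on $\mathcal U$, let $\mathsf T\psi$ be the supremum of $\int\psi\,d\nu$ over probability measures $\nu\le M\mu$. Then, as in [22],

$$\mathsf T\psi=\min_\theta\Big\{\theta+M\int(\psi-\theta)_+\,d\mu\Big\}. \tag{5}$$

Indeed, "$\le$" follows from $\psi\le\theta+(\psi-\theta)_+$. For equality, choose $\theta\in[\inf\psi,\sup\psi]$ with $\mu(\psi>\theta)\le1/M\le\mu(\psi\ge\theta)$. Let $\nu$ have density $M$ on $\{\psi>\theta\}$, a suitable constant density on $\{\psi=\theta\}$, and density zero elsewhere. The minimum equals the infimum over rational $\theta$, so $\mathsf T$ preserves measurability in parameters.

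**The strategy.** Let $z*u$ be the context obtained from $z$ by dropping its oldest feature and appending $u$. Define

$$\Psi_0(w,z)=\sup_fw(f),\qquad \Psi_k(w,z)=\sum_{j=1}^m\mathsf T\big[u\mapsto\Psi_{k-1}(wf_j(z),z*u)\big].$$

This is the recursion for the contextual Shtarkov sum of [9], with $\mathsf T$ in place of the supremum over the next context. By induction, $\Psi_k$ is subadditive and positively homogeneous in $w$, and $\sup w\le\Psi_k\le m^k\sup w$.

Regard $W_t$ as a weight, with $W_0=1$, and put $V_t=\Psi_{n-t}(W_t,z_{t+1})$. As a function of the outcome $y$ of round $t$,

$$V_t(y)\le\sum_jx_{t,j}(y)\,\Psi_{n-t}\big(W_{t-1}f_j(z_t),\,z_t*\phi_t(y)\big).$$

By (1), the $\lambda_t$-integral of the right side is at most $V_{t-1}$. So $q_t=V_t(\cdot)/V_{t-1}$ is admissible. (If $V_{t-1}=0$, every rule has wealth zero and there is nothing to prove.) The final wealth is $V_n/V_0=\sup_fW_n(f)/V_0$. Hence

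$$R_n\le\ln\Psi_n(1,z_1). \tag{6}$$

**The pool.** Fix an integer $\ell\ge1$. Write $z=(U_{1-L},\dots,U_0)$, and let $U_1,U_2,\dots$ be independent with law $\mu$. A *path* is a sequence $0=i_0<i_1<\dots<i_k\le N$, with $k\ge0$, whose steps are at most $\ell$. Its *window* consists of the last $L$ terms of $(1-L,\dots,0,i_1,\dots,i_k)$.

Let $\mathcal T_N(z)$ be the list with one entry $(U_{j_1},\dots,U_{j_L})$ for each distinct window $(j_1,\dots,j_L)$. The path with $k=0$ contributes $z$. Every other window is determined by its last index and its $L-1$ differences, so there are at most $N\ell^{L-1}$ other entries.

Put $\gamma_i=M^{-1}(1-1/M)^{i-1}$ for $i\ge1$. Let $\pi_k(N)$ be the probability that $k$ independent variables with this geometric law are all at most $\ell$ and have sum at most $N$.

**Lemma 1.** *For all $k,N\ge0$ and all $w$ and $z$,*

$$\pi_k(N)\,\Psi_k(w,z)\le\mathbb E\,S(w;\mathcal T_N(z)).$$

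*Proof.* For $k=0$ this follows from (4). Let $k\ge1$, and let $\mathcal T'$ be the list without its initial entry $z$. By (4),

$$\mathbb E\,S(w;\mathcal T_N(z))=\sum_j\mathbb E\,S(wf_j(z);\mathcal T').$$

Fix $j$ and a probability measure $\nu\le M\mu$. Using independent coins, accept each $U_i$ with probability $M^{-1}(d\nu/d\mu)(U_i)$. The first accepted index equals $i$ with probability $\gamma_i$. Given this event, $U_i$ has law $\nu$, and $U_{i+1},U_{i+2},\dots$ are independent of it and of each other, with law $\mu$.

If $i\le\min(\ell,N)$, the paths with $i_1=i$ contribute to $\mathcal T'$ a sublist that is exactly $\mathcal T_{N-i}(z*U_i)$, built from the later points. Deleting all other entries and using the induction hypothesis gives

$$\mathbb E\,S(wf_j(z);\mathcal T')\ge\sum_{i\le\min(\ell,N)}\gamma_i\,\pi_{k-1}(N-i)\int\Psi_{k-1}(wf_j(z),z*u)\,d\nu(u).$$

The sum of the coefficients is $\pi_k(N)$. The left side does not depend on $\nu$, so we may take the supremum over $\nu$ separately for each $j$. Summing over $j$ proves the lemma. □

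Take $N=Mn$. The sum of $n$ geometric variables is at most $N$ with probability $\Pr(\mathrm{Bin}(Mn,1/M)\ge n)$. This is at least $1/2$, because an integer mean of a binomial law is a median [23].

For (a), take $\ell=N$. Then $\pi_n(N)\ge1/2$ and $\mathcal T_N(z_1)=(z_1,U_1,\dots,U_N)$. Lemma 1 and (4) give $\Psi_n(1,z_1)\le2m\,e^{\Gamma(Mn)}$.

For (c), take $\ell=\lceil M\ln(4n)\rceil$. Then

$$\pi_n(N)\ge\tfrac12-ne^{-\ell/M}\ge\tfrac14, \tag{7}$$

so $\Psi_n(1,z_1)\le4m\exp\bar\Gamma(N\ell^{L-1})$. Both upper bounds now follow from (6). □

## Appendix C. Proofs of Theorem 2(b), Theorem 5(a) and Corollary 2

One argument gives both upper bounds. Let $\alpha$ be a measure of total mass $r$ on a set of labels. A *decision* is a function $b$ from labels to $[0,1]$ with $\int b\,d\alpha=1$. A rule assigns a decision $a\mapsto f_a(z)$ to each context.

- For Theorem 2, $\alpha$ is counting measure, $r=m$, and $b$ pays $\sum_ab_ax_{t,a}(y)$.
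- For Theorem 5, labels and outcomes are points of $\mathcal U$, $\alpha=\lambda_t=M\mu$, $r=M$ and $\phi_t(y)=y$. We put $f_a(z)=p(a\mid z)/M$, and $b$ pays $b_y$.

In both cases the payoff $g$ of any decision satisfies

$$\int g\,d\lambda_t=1,\qquad\int g\cdot(\psi\circ\phi_t)\,d\lambda_t\le M\int\psi\,d\mu\quad\text{for }\psi\ge0. \tag{8}$$

We replace sums over labels by integrals against $\alpha$. Then (4) holds with $r$ in place of $m$, and in the second case $\Gamma=\Gamma_{\mathcal P}$. Put $\rho=Mr^{L-1}$ and $C=\rho^L$.

**Step 1: a potential.** Let $\bar{\mathsf T}$ be the operator (5) for the measure $\mu^L$ and the constant $C$. Define

$$\Lambda_0(w)=\sup_fw(f),\qquad\Xi_{k,w}(z)=\int\Lambda_{k-1}(wf_a(z))\,d\alpha(a),\qquad\Lambda_k(w)=\bar{\mathsf T}\,\Xi_{k,w}.$$

By induction and Fubini's theorem, $\Lambda_k$ is monotone and positively homogeneous, and $\Lambda_k(\int w_a\,d\alpha)\le\int\Lambda_k(w_a)\,d\alpha$. Consequently

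$$\Lambda_{k-1}(w)\le\Xi_{k,w}(z)\le r\,\Lambda_{k-1}(w), \tag{9}$$

and in particular $\Lambda_k(w)\ge\sup w$.

Let $\bar\pi_k(N)=\Pr(\mathrm{Bin}(N,1/C)\ge k)$. We claim that

$$\bar\pi_k(N)\Lambda_k(w)\le\mathbb E\,S(w;Z_1,\dots,Z_N).$$

The case $k=0$ follows from (4). For the induction step, fix a probability measure $\nu\le C\mu^L$ and accept points as in Lemma 1. When the first accepted index is $i\le N$, delete $Z_1,\dots,Z_{i-1}$, expand at $Z_i$ by (4), and apply the induction hypothesis to the later points. The right side is then at least

$$\sum_{i\le N}C^{-1}(1-1/C)^{i-1}\,\bar\pi_{k-1}(N-i)\int\Xi_{k,w}\,d\nu=\bar\pi_k(N)\int\Xi_{k,w}\,d\nu .$$

Taking the supremum over $\nu$ proves the claim. With $N=Ck$ it gives

$$\Lambda_k(1)\le2e^{\Gamma(Ck)}. \tag{10}$$

**Step 2: the unhedged decisions.** In the first $L$ rounds use $b\equiv1/r$, which loses at most a factor $r$ per round against any rule. Divide the remaining rounds into $L+1$ groups according to their residues modulo $L+1$.

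Consider a round $t>L$. Let $k$ be the number of rounds left in its group, including $t$. Let $w(f)$ be the product of the gains of $f$ in the earlier rounds of that group. This weight is known at the end of round $t-L-1$, before any coordinate of $z_t$ has been generated.

Suppose that $w\not\equiv0$. Let $\theta$ be the minimizer chosen in (5) for $\bar{\mathsf T}\,\Xi_{k,w}$. By (9), $\theta\ge\Lambda_{k-1}(w)>0$. Put

$$\xi_t=\max(1,\Xi_{k,w}/\theta),\qquad\varepsilon_t=\int(\xi_t-1)\,d\mu^L .$$

Then $1\le\xi_t\le r$ and $\Lambda_k(w)=\theta(1+C\varepsilon_t)$. Once $z_t$ is known, set

$$b_a=\Lambda_{k-1}(wf_a(z_t))/\Xi_{k,w}(z_t).$$

This is a decision by (9). If instead $w\equiv0$, all rules have wealth zero, and we use any decision and put $\xi_t\equiv1$.

Let $g_t$ be the payoff of the decision in round $t$, and let $w'$ be the updated weight of the group. By subadditivity in the first case, and directly in the second,

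$$\Lambda_{k-1}(w')\le\Xi_{k,w}(z_t)\,g_t(y_t)\le\Lambda_k(w)\,g_t(y_t)\,\frac{\xi_t(z_t)}{1+C\varepsilon_t}.$$

Iterating within each group, multiplying over the groups and using (10), we obtain

$$\sup_fW_n(f)\le r^L\big(2e^{\Gamma(Cn)}\big)^{L+1}\prod_{t=1}^ng_t(y_t)\prod_{t=L+1}^n\frac{\xi_t(z_t)}{1+C\varepsilon_t}. \tag{11}$$

**Step 3: the hedge.** It remains to earn the last product in (11), whose factors involve overlapping contexts. For $L<t\le n$ and $t-L-1\le s\le t-1$, define

$$c_{t,s}=\rho^{\,t-1-s}\int(\xi_t-1)(u_{t-L},\dots,u_s,v_{s+1},\dots,v_{t-1})\,d\mu(v_{s+1})\cdots d\mu(v_{t-1}),$$

and put $\zeta_{t,s}=\min(r,1+c_{t,s})$. These quantities are known after round $s$. At the two ends, $\zeta_{t,t-1}=\xi_t(z_t)$ and $\zeta_{t,t-L-1}\le1+C\varepsilon_t$.

In round $s$, let $J_s=\{t:\ L<t\le n,\ s<t\le s+L\}$, and play

$$q_s(y)=g_s(y)\prod_{t\in J_s}\frac{\zeta_{t,s}}{\zeta_{t,s-1}},$$

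where $u_s=\phi_s(y)$ in the numerators.

We check that this is admissible. Factors with $\zeta_{t,s-1}=r$ are at most one and can be dropped. Let $J'$ index the others. Since $|J'|\le L$ and $1\le\zeta_{t,s}\le r$, telescoping gives

$$\prod_{t\in J'}\zeta_{t,s}\le1+r^{L-1}\sum_{t\in J'}(\zeta_{t,s}-1)\le1+r^{L-1}\sum_{t\in J'}c_{t,s}.$$

By (8), $\int g_sc_{t,s}\,d\lambda_s\le Mc_{t,s-1}/\rho$. Hence

$$\int g_s\prod_{t\in J'}\zeta_{t,s}\,d\lambda_s\le1+\sum_{t\in J'}c_{t,s-1}\le\prod_{t\in J'}\zeta_{t,s-1},$$

which shows that $\int q_s\,d\lambda_s\le1$.

For each $t$ the ratios telescope over $s$. The final wealth is therefore at least $\prod_tg_t(y_t)\prod_{t>L}\xi_t(z_t)/(1+C\varepsilon_t)$. By (11), the regret is at most $(L+1)(\Gamma(Cn)+\ln(2r))$. This proves Theorem 2(b) and, since $C=M^{L^2}$ when $r=M$, Theorem 5(a).

For Corollary 2, play only the decisions of Step 2, which are ordinary portfolios. The calculation in Step 3 used only that $u_s$ has law at most $M\mu$ under $g_s\,d\lambda_s$. It applies equally to the true conditional law of $u_s$. The running product of the ratios $\zeta_{t,s}/\zeta_{t,s-1}$ is thus a supermartingale, so the last product in (11) has expectation at most one. Markov's inequality completes the proof. □

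## Appendix D. Proof of Corollary 1

By Theorem 2, it suffices to show that $\Gamma(N)=o(N)$ exactly for Glivenko–Cantelli classes.

Suppose that $\Gamma(N)=o(N)$. Fix $j$ and $0<\eta\le1/2$, and let $\sigma_i$ be independent random signs. Let $\boldsymbol v_i$ have $j$th entry $1+\eta\sigma_i$ and all other entries $1$. Expanding the product gives

$$\sup_f\prod_if(Z_i)^T\boldsymbol v_i\le\sum_a\Big(\sup_f\prod_if_{a_i}(Z_i)\Big)\prod_iv_{i,a_i},$$

and the right side has mean $e^{\Gamma(N)}$. Jensen's inequality and the bound $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$ yield

$$\mathbb E\sup_f\sum_i\sigma_if_j(Z_i)\le\eta N+\Gamma(N)/\eta .$$

So the Rademacher averages are $o(N)$. Symmetrization [24, Chapter 11] gives the Glivenko–Cantelli property.

Conversely, suppose that $\mathcal F$ has this property. By symmetrization and contraction [24, Chapter 11], so does the class of functions $\Delta_{f,f'}=\frac12\|f-f'\|_1$, which take values in $[0,1]$. Fix $\epsilon,\eta>0$. There is then a finite sample on which all empirical means of these functions are within $\epsilon/2$ of their expectations. On that sample, $\mathcal F$ is a bounded subset of a finite-dimensional space. Hence there is a finite set $\mathcal N\subset\mathcal F$ such that each $f$ has some $f'\in\mathcal N$ with $\mathbb E\Delta_{f,f'}\le\epsilon$.

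For $f'\in\mathcal N$, let $X_{f'}$ be the supremum of $\sum_i\Delta_{f,f'}(Z_i)$ over those $f$ with $\mathbb E\Delta_{f,f'}\le\epsilon$. Then $\mathbb EX_{f'}\le\epsilon N+o(N)$. Since $f_a\le f'_a+\Delta_{f,f'}\le(f'_a+\eta)e^{\Delta_{f,f'}/\eta}$,

$$S(Z)\le(1+m\eta)^N\sum_{f'\in\mathcal N}e^{X_{f'}/\eta}.$$

A supremum $X$ of sums of $[0,1]$-valued functions of independent variables is self-bounding, so $\ln\mathbb Ee^{\tau X}\le(e^\tau-1)\mathbb EX$ for $\tau>0$ [24, Theorem 6.12]. Therefore

$$\limsup_N\Gamma(N)/N\le m\eta+(e^{1/\eta}-1)\epsilon .$$

Let $\epsilon\to0$ and then $\eta\to0$. □

## Appendix E. Proofs of Theorems 3 and 4

**Theorem 3.** Put $\kappa=d(K-1)+K(m-1)/2$. A single test splits $N$ points in $O(N^d)$ ways, so $|\mathcal H_{|Z}|=O(N^{d(K-1)})$. By (2), $\bar\Gamma(N)\le\kappa\ln N+O(1)$. Theorem 2(c) gives the upper bound.

For the lower bound, rescale the context space to the unit cube. Below, $c$ denotes positive constants that do not depend on $n$ or $\epsilon$. Consider the boundaries

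$$z^{(1)}=k/K+\beta_k(z),\qquad k=1,\dots,K-1.$$

Here $\beta_k$ is a constant for threshold trees, and an affine function of the other coordinates for affine trees. Its $d$ coefficients lie in $[0,1/(2Kd)]$. These boundaries do not cross, and the $K$ regions they define are realized by a tree. In region $k$, use a portfolio from a fixed ball $\mathcal B_k$ in the simplex, where the balls are at positive distances from one another.

Region $k$ always contains a fixed strip of measure $1/(2K)$. Between the $k$th boundaries of two such rules, the rules use portfolios from different balls. Hence

$$\int\|f-f'\|_2^2\,d\mu^L\ge c\sum_k\|\boldsymbol b_k-\boldsymbol b_k'\|_2^2+c\sum_k\int|\beta_k-\beta_k'|\,d\mu^L .$$

Each integral in the last sum is a norm of the difference of the coefficients. Put the portfolios on grids of spacing $\epsilon$ and the coefficients on grids of spacing $\epsilon^2$. This gives $J\asymp\epsilon^{-2\kappa}$ rules, any two of which satisfy $\int\|f-f'\|_2^2\,d\mu^L\ge c\epsilon^2$.

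Let $P_f=\prod_tf(z_t)^T\boldsymbol p(y_t)$, a probability density with respect to $\mu^n$. For two of the rules, the kernel

$$\chi(z,y)=\sqrt{\big(f(z)^T\boldsymbol p(y)\big)\big(f'(z)^T\boldsymbol p(y)\big)}$$

is at least $1/M$. By the upper bound on the $p_j$ and their linear independence,

$$\int\chi(z,y)\,d\mu(y)\le1-\frac1{8M}\int\big((f(z)-f'(z))^T\boldsymbol p\big)^2d\mu\le1-c\|f(z)-f'(z)\|_2^2 .$$

Integrate the product of these kernels over a block of $L+1$ rounds, starting from any context. The first $L$ kernels give the last context a density of total mass at most one that is everywhere at least $M^{-L}$. So the block contributes at most $1-c\epsilon^2$, and

$$\int\sqrt{P_fP_{f'}}\,d\mu^n\le\exp\big(-c\epsilon^2\lfloor n/(L+1)\rfloor\big).$$

Choose $\epsilon^2$ to be a large constant times $(\ln n)/n$. For large $n$ the last bound is at most $1/J$. Using $\max_ia_i\ge\sum_ia_i-\sum_{i<i'}\sqrt{a_ia_{i'}}$ for nonnegative numbers, we obtain $\int\max_fP_f\,d\mu^n\ge J/2$.

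A strategy with regret at most $R$ dominates all these laws by a measure of mass at most $e^R$. Hence $R\ge\ln(J/2)=\kappa\ln n-O(\ln\ln n)$. □

**Theorem 4.** A *grid tree* on a box is either a leaf, or a cut together with grid trees on $B^-$ and $B^+$. Give it a weight $\omega$ with a factor $1/2$ for each leaf and $1/(2DG)$ for each cut. By induction on the box, these weights sum to at most one.

Let $\tau$ be a grid tree on $\mathbb R^D$ with $k$ cuts. Its leaves and slabs partition the space, and the union $\Sigma$ of its slabs has $\mu(\Sigma)\le k/G$. Let $\boldsymbol b_\tau[s]$ be uniform if $u_{s-1}\in\Sigma$. Otherwise let it be the Dirichlet mixture portfolio of the leaf containing $u_{s-1}$, trained on the earlier rounds whose contexts were in that leaf. Put

$$V_\tau[t]=(1+1/n)^{-kt}\prod_{s=1}^t\big(\boldsymbol b_\tau[s]^T\boldsymbol x[s]\big)\,m^{1\{u_s\in\Sigma\}} .$$

Expanding (3) gives $T_{\mathbb R^D}[t]=\sum_\tau\omega_\tau V_\tau[t]$.

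By (1), the last factor in the product has $\lambda_t$-integral at most

$$1+(m-1)Mk/G=1+k/n\le(1+1/n)^k .$$

Hence $\int T_{\mathbb R^D}[t]\,d\lambda_t\le T_{\mathbb R^D}[t-1]$. Also, $T_{\mathbb R^D}[t]$ is linear in $\boldsymbol x[t]$ and depends on $u_t$ only through its cell. So the algorithm plays exactly the ratio $T_{\mathbb R^D}[t]/T_{\mathbb R^D}[t-1]$, which is admissible. The denominator vanishes only after some $\boldsymbol x[s]=0$, when every rule has wealth zero. Since $T_{\mathbb R^D}[0]\le1$, the final wealth is at least $\omega_\tau V_\tau[n]$ for every $\tau$.

Given a $K$-leaf tree with real thresholds, build a grid tree from the root downward. Stop at a leaf of the given tree or at an empty box. If the interval containing the current threshold belongs to the relevant run of the current box, cut there and continue with both children. Otherwise the box lies on one side of the threshold, and we continue with that child alone. The resulting tree $\tau$ has at most $K$ leaves, each contained in one region of the given tree.

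In a round with $u_{s-1}\in\Sigma$, the competitor gains at most $m\bar x[s]$. Unless $s=1$, the factor $m$ was collected by $V_\tau$ in round $s-1$. On the leaves we use the bound of [1], and the premiums cost at most $e^{K-1}$. Thus

$$W_n(f)\le m\,e^{K-1}\,2^K(n/K+1)^{K(m-1)/2}\,V_\tau[n].$$

Since $1/\omega_\tau\le2^K(2DG)^{K-1}$, the theorem follows. □

## Appendix F. Proof of Theorem 5(b)

Use the pool and paths of Appendix B with $N=Mn$. Given $p$, start from $z_1$ and scan the pool. Accept $U_i$ with probability $a=p(U_i\mid z)/M$, where $z$ is the current context, and on acceptance replace $z$ by $z*U_i$. For a path $I=(i_1,\dots,i_n)$, let $P_p(I\mid U)$ be the probability that its indices are the first $n$ accepted ones. This is a product of $i_n$ factors, each of the form $a$ or $1-a$.

Hold the points $U_I$ on the path fixed, and let $z_t$ be the contexts they generate. Each rejection factor involves a different remaining point and has mean at least $1-1/M$. Hence

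$$\mathbb E\big[P_p(I\mid U)\,\big|\,U_I\big]\ge\prod_{t=1}^n\gamma_{i_t-i_{t-1}}\ \prod_{t=1}^np(U_{i_t}\mid z_t).$$

Take the supremum over $p$, average over $U_I$, and sum over all paths of length $n$. By (7),

$$\tfrac14e^{R_n(\mathcal P)}\le\mathbb E\sum_I\sup_pP_p(I\mid U). \tag{12}$$

Now fix the pool. The pairs $(z,U_i)$ that occur in (12) are indexed by increasing $(L+1)$-tuples with last index in $\{1,\dots,N\}$ and differences at most $\ell$. There are at most $N\ell^L$ of them. Group the members of $\mathcal P$ by the values of $\lfloor Na\rfloor$ at these pairs. Each value is determined by $N$ comparisons of $p$ with fixed levels. By Sauer's lemma there are at most $(1+N^2\ell^L)^d$ groups.

Within a group, $a$ and $1-a$ have the common upper bounds $(\lfloor Na\rfloor+1)/N$ and $1-\lfloor Na\rfloor/N$, whose sum is $1+1/N$. Dividing these bounds by $1+1/N$ defines a single acceptance procedure, under which distinct paths are disjoint events. Each group therefore contributes at most $(1+1/N)^N\le e$ to the sum in (12). This gives $e^{R_n(\mathcal P)}\le4e\,(1+N^2\ell^L)^d$. □
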